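# Exact Stability Thresholds for Non-Identical Relays in Cooperative Random Access Wireless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider saturated users that reach a destination with the help of buffered half-duplex relays, all sharing one slotted random access channel. Two relays on the collision channel are known to be stable exactly when each transmits with a probability above its own threshold. Under two non-degeneracy assumptions, we extend this theorem for non-identical relays and storing strategies that ignore the queue lengths. For two relays it holds on every memoryless Multi-Packet Reception (MPR) channel, and the thresholds solve explicit quadratic equations. For any number of relays it holds if simultaneous relay transmissions destroy all relay traffic. It also holds for clusters of these two kinds that jam one another. The equality cases are settled throughout. On the collision channel, with one stored copy per packet, any number of stable relay queues are independent in steady state, which gives the exact throughput. We also determine, up to one boundary case, the stability of two relays when the smaller queue stores the packet. Finally, we show that with three relays and a general channel there need be no thresholds, and that the mean rates do not determine stability.

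## I. Introduction

In network-level cooperation, a relay keeps the packets that the destination has missed and forwards them in later slots [2]. Under random access, a backlogged relay interferes both with the deliveries of the other relays and with the transmissions that feed them. The arrival rate and the service rate of every queue therefore depend on the other queues. This paper determines when such a system is stable, without assuming any symmetry among the relays or the users.

### A. Related Work

The closest work is by Papadimitriou, Pappas, Traganitis and Angelakis [1]. Using dominant systems [7], they show that two relays on the collision channel are stable when, and only when, each transmission probability exceeds an explicit minimum. They bound the throughput from above and below. They regard its exact value, and stability under MPR, as intractable, and study both by simulation.

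A single relay under MPR is solved in [3]. Dimitriou and Pappas [4] obtain the stability region and the delay of two relays under MPR, with users and relays on different frequencies; see also [5]. There the arrivals at a relay do not depend on the relays' activity. Saxena, Dimitriou and Kapodistria [6] analyze two colliding relays fed by an exogenous Bernoulli stream that joins the shorter queue. These models do not have the coupling of arrivals present in [1].

Our tools come from queueing theory. Quarter-plane random walks with nonzero interior drift are classified by Malyshev's criterion [8]. What is new in Theorem 1 is that half-duplex operation reduces its case distinctions to two separate thresholds, and that zero drift is covered. Piecewise linear test functions are used in [8], [9]. Theorem 2 rests on traffic equations of Jackson's type [10]. Theorem 3(a) is an instance of the batch-movement product form of Henderson and Taylor [11]. Shortest-queue stability without interference is treated in [12]. That mean rates may fail to determine stability beyond two queues is known for ALOHA [13] and for shortest-queue networks [14].

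### B. Contribution

We keep the network model of [1] and assume (A1)–(A2) below. For storing strategies that ignore the queue lengths, we prove that the system is stable if and only if

$$q_{R_j}>q_{R_j,\min}\quad\text{for every relay } j, \tag{1}$$

with explicit thresholds that do not involve any relay's transmission probability, in three settings:

1. two relays on an arbitrary memoryless channel (Theorem 1);
2. any number of relays, if nothing is stored or delivered by a relay when two or more relays transmit, with arbitrary MPR otherwise (Theorem 2);
3. any number of mutually jamming clusters of these two kinds (Theorem 4).

The threshold theorem of [1] is a special case of each.

We also give a finite test for the queues to be independent in steady state (Theorem 3). The test is necessary as well as sufficient when a relay stores at most one packet per slot. The collision channel with one stored copy per packet passes it, so the throughput bounds of [1] become an equality for any number of relays. Theorem 5 treats two relays under the Smaller Queue strategy, apart from one boundary case. Proposition 1 shows that Theorem 1 fails for three relays, so some restriction on the channel is then unavoidable.

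Section II sets out the model and Section III contains the analysis. Section IV evaluates the formulas, and Section V concludes.

## II. System Model

### A. Network Model

There are $N$ users, $M$ relays $R_1,\dots,R_M$ and a destination $d$. A packet occupies one slot, and acknowledgements are immediate and reliable. User $i$ always has a packet and transmits with probability $q_i\in(0,1)$. Relay $R_j$ has an infinite queue and no traffic of its own. When nonempty, it transmits with probability $q_{R_j}\in(0,1)$. All these decisions are independent. A transmitting relay cannot receive, and relays do not store each other's packets. We write

$$x_j=\frac{q_{R_j}}{1-q_{R_j}}.$$

Suppose that a user's packet is missed by $d$ and decoded by a nonempty set $D$ of relays.

- A *static* strategy chooses the storing relays in $D$ by a fixed, possibly randomized rule that ignores the queues. It is *single-copy* if exactly one relay is chosen. Two examples from [1] are *Random*, a uniform choice in $D$, and *All*, where every relay in $D$ stores and forwards its own copy.
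- The *Smaller Queue* strategy of [1] chooses the relay in $D$ whose queue was shortest at the start of the slot. Ties are broken uniformly.

### B. Physical Layer Model

*1) Collision Channel:* A packet can be decoded only if it is alone in its slot. The links then succeed independently, with probabilities $p_{id}$, $p_{iR_j}$ and $p_{R_jd}$.

*2) MPR:* Given the set of transmitters, the decoding outcomes at all receivers have an arbitrary joint law, independently of earlier slots. This includes the collision channel and the Rayleigh-fading SINR model of [1], with any geometry, powers and thresholds.

We always assume the following.

- **(A1)** A relay that is the only transmitter in a slot succeeds with positive probability.
- **(A2)** In a slot where no relay transmits, each relay has a positive probability of storing a packet (static strategies), or of decoding one that $d$ misses (Smaller Queue).

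### C. Queue Stability

The vector $Q^t$ of queue lengths is a Markov chain with bounded increments, which we consider on the states reachable from $0$. By (A1) it can return to $0$ from every state. It can also remain at $0$, so it is irreducible and aperiodic. By (A2) its state space is infinite. For a static strategy the state space is all of $\mathbb Z_+^M$, since every queue can be raised and then lowered one packet at a time.

**Definition 1.** The system is *stable* if $Q^t$ is positive recurrent, and *unstable* otherwise.

This is equivalent to the requirement in [1] that every queue converge in distribution. We write $|n|=\sum_j n_j$.

## III. Analysis

### A. Computation of Arrival and Service Rates

Let $T$ be the set of transmitting relays. Given $T$, let $A_j(T)$ be the mean number of packets stored by $R_j$, and $S_j(T)$ the probability that $R_j$ delivers a packet. Both are averaged over the users' decisions. We have $A_j(T)=0$ for $j\in T$ and $S_j(T)=0$ for $j\notin T$. Under Smaller Queue, $A_j(T)$ also depends on the order of the queues. Put

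$$a_j=A_j(\emptyset),\qquad s_j=S_j(\{j\})>0 .$$

In state $n$, let $z_j=x_j\mathbf 1\{n_j>0\}$ and $z^T=\prod_{j\in T}z_j$. The set $T$ has probability $G(n)z^T$, where $G(n)=\prod_j(1+z_j)^{-1}$ is the probability that all relays are silent. The mean increment of the queues is therefore $G(n)\Delta(n)$, where

$$\Delta_j(n)=\sum_T z^T\,[A_j(T)-S_j(T)]. \tag{2}$$

For a linear form $Y$, we call $Y(\Delta(n))$ the *drift* of $Y$ at $n$. Both $G$ and $\Delta$ take finitely many values.

**Lemma 1.** Let $\mathcal Y$ be a finite family of linear forms and let $\delta\in(0,1)$.

(a) If some linear form has nonnegative drift everywhere and positive drift at $0$, the system is unstable.

(b) Let $V=\max_{Y\in\mathcal Y}Y$ satisfy $V(n)\ge\delta|n|$. Suppose that at every $n$, each $Y\in\mathcal Y$ has negative drift or satisfies $Y(n)\le(1-\delta)V(n)$. Then the system is stable.

(c) Let $V=\min_{Y\in\mathcal Y}Y$ satisfy $V(n)\ge\delta|n|$. Suppose that at every $n$, each $Y\in\mathcal Y$ has positive drift or satisfies $Y(n)\ge(1+\delta)V(n)$. Then the system is unstable.

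*Proof.* (a) In a stationary system, $(Q^t-Q^0)/t$ is bounded and tends to $0$ in probability. Its mean does not depend on $t$, so

$$\mathbb E[G(Q)\Delta(Q)]=0. \tag{3}$$

Since state $0$ has positive probability, this contradicts the hypothesis.

(b) Let $\xi$ be the increment of $Q^t$. It is bounded, and there are finitely many drifts. Hence there are $\eta,\varepsilon>0$ such that $\mathbb E[e^{\eta Y(\xi)}\mid n]-1$ is always at most $1$, and is at most $-\varepsilon$ when $Y$ has negative drift at $n$.

For $n\neq0$, a form attaining $V(n)$ has negative drift. The mean increment of $W=\sum_Y e^{\eta Y}$ is thus at most

$$e^{\eta V(n)}\big(-\varepsilon+|\mathcal Y|\,e^{-\eta\delta V(n)}\big).$$

This is at most $-\varepsilon/2$ outside a finite set, and Foster's criterion [8, Ch. 2] gives positive recurrence.

(c) The same estimate shows that $W=\sum_Y e^{-\eta Y}$ has nonpositive mean increment outside a finite set. Also $W>0$, and $W(n)\to0$ as $|n|\to\infty$. An irreducible chain on an infinite state space with such a function is transient [8, Ch. 2]. ∎

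A family satisfying (b) for some $\delta$ is called *stabilizing*. When $M=2$, the indices $j,k$ always denote the two different relays.

**Lemma 2.** Let $M=2$ and $\beta_1\beta_2<1$. Suppose that for $j=1,2$ the form $Z_j=n_j+\beta_jn_k$ has negative drift whenever $n_j>0$. Then a stabilizing family exists.

*Proof.* Since $\beta_1\beta_2<1$, there is $K>\max(\beta_1,0)$ with $K\beta_2<1$. Take the family $\{Z_1,KZ_2\}$, with maximum $V$.

On $n_1=0$ we have $V=Kn_2$ and $Z_1=(\beta_1/K)V$. On $n_2=0$ we have $V=n_1$ and $KZ_2=K\beta_2V$. Both factors are below $1$, as required.

Thus $V>0$ on the axes away from $0$. In the open real quadrant, $Z_j>0$ if $\beta_j\ge0$. If both coefficients are negative, then $Z_1+|\beta_1|Z_2=(1-\beta_1\beta_2)n_1>0$ there. So $V>0$ on $\mathbb R_+^2\setminus\{0\}$, and compactness gives $V(n)\ge\delta|n|$. ∎

### B. Necessary and Sufficient Stability Conditions

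*1) Two Relays on an Arbitrary Channel:* Let $b_j=A_j(\{k\})$ be the arrival rate at $R_j$ while only the other relay transmits. Let $c_j=S_j(\{1,2\})$ be its delivery probability while both transmit. Then (2) becomes

$$\Delta_j=a_j+b_jz_k-z_j(s_j+c_jz_k). \tag{4}$$

Define

$$\Phi_j(x)=(s_k+c_kx)(a_j-s_jx)+(b_j-c_jx)(a_k+b_kx). \tag{5}$$

For a static strategy $\Phi_j(0)>0$, and the coefficient of $x^2$ is $-(c_ks_j+c_jb_k)\le0$. So $\Phi_j$ has at most one positive root $w_j$, and for $x>0$ it is negative exactly when $x>w_j$. Set $q_{R_j,\min}=w_j/(1+w_j)$, or $q_{R_j,\min}=1$ if there is no positive root.

**Theorem 1.** Two relays using a static strategy on an arbitrary memoryless channel are stable if and only if $q_{R_1}>q_{R_1,\min}$ and $q_{R_2}>q_{R_2,\min}$.

*Proof.* We weight the other queue so that its activity cancels from the drift. Put

$$\alpha_j=\frac{b_j-c_jx_j}{s_k+c_kx_j},\qquad Y_j=n_j+\alpha_jn_k,\qquad h_j=a_j-s_jx_j+\alpha_j(a_k+b_kx_j). \tag{6}$$

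Since $h_j=\Phi_j(x_j)/(s_k+c_kx_j)$, the condition on $R_j$ is equivalent to $h_j<0$. Substitution in (4) gives

$$Y_j(\Delta(n))=\begin{cases}h_j, & n_j>0,\\[4pt] a_j+\alpha_ja_k+z_k\,\dfrac{x_j(b_jc_k+c_js_k)}{s_k+c_kx_j}, & n_j=0.\end{cases} \tag{7}$$

*Necessity.* Suppose $h_j\ge0$. We claim that $a_j+\alpha_ja_k>0$. If $\alpha_j>0$, this follows from $a_j\ge0$ and $a_k>0$. If $\alpha_j\le0$, then

$$a_j+\alpha_ja_k=h_j+s_jx_j-\alpha_jb_kx_j>0 .$$

By (7), $Y_j$ satisfies Lemma 1(a), and the system is unstable.

*Sufficiency.* Suppose $h_1,h_2<0$. If $\alpha_1\alpha_2<1$, Lemma 2 applies with $\beta_j=\alpha_j$. This covers the case where both coefficients are negative, because then

$$\alpha_1\alpha_2\le\frac{c_2x_1}{s_2+c_2x_1}\cdot\frac{c_1x_2}{s_1+c_1x_2}<1 .$$

It remains to treat $\alpha_1,\alpha_2>0$. In the interior $\{n_1,n_2>0\}$ the vector $\Delta$ is constant, and $\Delta_1+\alpha_1\Delta_2<0$. So one of its coordinates is negative, and after relabelling we may assume it is $\Delta_1$. On the axis $n_2=0<n_1$ we have $\Delta_2\ge0$, hence $\Delta_1\le h_1<0$. Lemma 2 now applies with $\beta_1=0$ and $\beta_2=\alpha_2$. ∎

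**Remark 1.** On the collision channel $b_j=c_j=0$, so $q_{R_j,\min}=a_j/(a_j+s_j)$. Under Random this is the threshold of [1]. Theorem 1 also covers the clustering scenario and the static MPR scenarios of [1], for which no stability conditions are given there.

*2) Any Number of Relays:* We say that *the relays collide* if $A_j(T)=S_j(T)=0$ for all $j$ whenever $|T|\ge2$. Slots with at most one transmitting relay are unrestricted. In such a slot many user packets may be stored while the transmitting relay delivers its own. Define the nonnegative matrix $H$ by $H_{jk}=A_j(\{k\})/s_k$, and let $r$ be its spectral radius.

**Theorem 2.** Let $M$ be arbitrary, let the strategy be static, and suppose that the relays collide. If $r\ge1$, the system is unstable for all transmission probabilities. If $r<1$, put $u=(I-H)^{-1}a$. The system is then stable if and only if

$$q_{R_j}>q_{R_j,\min}=\frac{u_j}{u_j+s_j}\qquad\text{for all }j .$$

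*Proof.* Let $y_j=s_jz_j$. By (2), $\Delta=a-(I-H)y$.

If $r\ge1$, the Perron–Frobenius theorem gives a nonzero row vector $\ell\ge0$ with $\ell H=r\ell$. Then $\ell\Delta=\ell a+(r-1)\ell y>0$, and Lemma 1(a) applies.

If $r<1$, then $(I-H)^{-1}=\sum_{m\ge0}H^m\ge I$ entrywise. The coordinates of $Y=(I-H)^{-1}n$ have drifts $u_j-s_jz_j$, where $u_j>0$. If $s_jx_j\le u_j$ for some $j$, Lemma 1(a) applies to $Y_j$.

Otherwise $Y_j$ has negative drift whenever $n_j>0$. Put $v=(I-H)^{-1}\mathbf 1$ and $V=\max_jY_j/v_j$. Since $Y\ge n$, we have $V\ge\delta|n|$ for some $\delta>0$. If $n_j=0$, then

$$Y_j=(HY)_j\le V\,(Hv)_j=V\,(v_j-1),$$

so $Y_j/v_j\le(1-1/v_j)V$. The family $\{Y_j/v_j\}$ is therefore stabilizing. ∎

On the collision channel $H=0$, and $q_{R_j,\min}=a_j/(a_j+s_j)$ for every $M$. There $s_j=p_{R_jd}\prod_i(1-q_i)$, and under Random

$$a_j=\sum_{i=1}^N q_i\prod_{l\ne i}(1-q_l)\,(1-p_{id})\,p_{iR_j}\int_0^1\prod_{k\ne j}(1-\theta p_{iR_k})\,d\theta .$$

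The integral equals $\mathbb E[1/(1+J)]$, where $J$ is the number of other relays that decode the packet.

### C. Throughput Per User

The throughput depends on the joint law of the queues. Let $X=\mathbf 1_T$ be the indicator vector of the transmitting relays, and let $\xi$ be the resulting increment of the queues. For a static strategy, the law of $\xi$ given the state and $X$ depends only on $X$. Consider the following condition, which consists of finitely many equations and does not involve the $q_{R_j}$.

**(P)** There are $\tau_1,\dots,\tau_M\in(0,1)$ such that, if the $X_j$ are independent Bernoulli$(\tau_j)$ variables, then $X+\xi$ has the same law as $X$.

Under (P) we write $w_j=\tau_j/(1-\tau_j)$ and $\rho_j=w_j/x_j$.

**Theorem 3.** Let $M$ and the memoryless channel be arbitrary, and let the strategy be static.

(a) Under (P), the system is stable if and only if $q_{R_j}>\tau_j$ for all $j$. In steady state the queues are then independent, with

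$$\Pr(Q_j=0)=1-\frac{\tau_j}{q_{R_j}},\qquad \Pr(Q_j=m)=\frac{\tau_j}{q_{R_j}}(1-\rho_j)\rho_j^{m-1}\quad(m\ge1). \tag{8}$$

In particular, the relays transmit independently with probabilities $\tau_j$.

(b) Suppose that a relay stores at most one packet per slot. If, for some transmission probabilities, the system is stable with independent queues in steady state, then (P) holds.

*Proof.* (a) Give state $n$ the weight $\pi(n)=\rho^n/G(n)$, where $\rho^n=\prod_j\rho_j^{n_j}$. Every possible pair of a state and a transmitting set has the form $(m+\mathbf 1_T,T)$ for a unique $m\in\mathbb Z_+^M$. Its weight is

$$\pi(m+\mathbf 1_T)\,G(m+\mathbf 1_T)\,x^T=\rho^m w^T .$$

The next state is $m+\mathbf 1_T+\xi$. By (P), for each fixed $m$ the next state equals $m+\mathbf 1_U$ with total weight $\rho^mw^U$, for every set $U$ of relays, and takes no other values. After one slot, the weight of $n$ is therefore

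$$\sum_{U\subseteq\{j:\,n_j>0\}}\rho^{\,n-\mathbf 1_U}w^U=\rho^n\prod_j(1+z_j)=\pi(n).$$

So $\pi$ is invariant. A recurrent irreducible chain has only one invariant measure up to scaling. Hence the system is stable exactly when $\pi$ is summable, that is, when all $\rho_j<1$. The measure $\pi$ is a product over $j$, and normalizing each factor gives (8).

(b) In steady state the pairs $(Q_j,X_j)$ are independent. Given $Q_j$, a silent $R_j$ therefore gains a packet with a constant probability $\bar A_j>0$. Likewise, a transmitting $R_j$ loses one with a constant probability $\bar S_j>0$. Balancing the crossings between levels $m$ and $m+1$ gives

$$\bar A_j\Pr(Q_j-X_j=m,\,X_j=0)=\bar S_j\Pr(Q_j-X_j=m,\,X_j=1).$$

Thus $Q_j-X_j$ is independent of $X_j$, and $L=Q-X$ is independent of $(X,\xi)$. By stationarity, $L+X$ and $L+(X+\xi)$ have the same law. The vectors $L$, $X$ and $X+\xi$ are nonnegative. Cancelling the generating function of $L$ on $(0,1)^M$ yields (P). ∎

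The throughput $\mu_i$ of user $i$ is the rate at which its packets are received by $d$ or stored by a relay.

**Corollary 1.** On the collision channel with a single-copy static strategy, (P) holds with $\tau_j=q_{R_j,\min}=a_j/(a_j+s_j)$. For every $M$ and all stable transmission probabilities,

$$\mu_i=q_i\prod_{l\ne i}(1-q_l)\Big[1-(1-p_{id})\prod_j(1-p_{iR_j})\Big]\prod_j(1-\tau_j). \tag{9}$$

The mean length of queue $j$, and the mean time that a packet spends in it, are

$$\mathbb E Q_j=\frac{\tau_j(1-\tau_j)}{q_{R_j}-\tau_j},\qquad \frac{\mathbb E Q_j}{a_j\prod_k(1-\tau_k)} .$$

*Proof.* Give $X=\mathbf 1_T$ the weight $w^T$. The only possible changes from $X$ to $X+\xi$ are $0\to\mathbf 1_{\{j\}}$, with weight $a_j$, and its reverse, with weight $w_js_j=a_j$. This proves (P).

By Theorem 3, all relays are silent with probability $\prod_j(1-\tau_j)$, which gives (9). The mean length follows from (8), and the mean time from Little's law. ∎

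**Remark 2.** For $M=2$, the upper bound of [1] is (9) without its last product. The lower bound is (9) with $q_{R_j}$ in place of $\tau_j$. So the lower bound, evaluated at the thresholds, is the exact throughput throughout the stability region.

### D. Clustering Users

We now divide the users and relays into clusters. Each cluster has its own independent channel and storing strategy, satisfying (A1)–(A2), and its relays serve only its own users.

In each slot a random set of clusters is *jammed*. Nothing is stored or delivered in a jammed cluster, and the others behave as they would in isolation. Given the transmitters, the jammed set is independent of the outcomes within the clusters. The probability that a given cluster is jammed may be any function of the set of transmitters outside it, provided it is below $1$ when that set is empty. Conflict graphs between clusters are one example.

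**Theorem 4.** Let the strategies be static. Suppose that in each cluster either there are two relays or the relays collide.

(a) The system is stable if and only if every cluster, taken in isolation, satisfies the stability condition of Theorem 1 or Theorem 2.

(b) Suppose further that each cluster is a collision channel with a single-copy strategy, and that the law of the jammed set depends only on the number of transmitters in each cluster. Then (P) holds, with the $\tau_j$ of the isolated clusters.

*Proof.* (a) Given the state, the transmitters inside a cluster are independent of those outside. The mean increment of the cluster is therefore its mean increment in isolation, multiplied by a positive factor. Linear forms in its queues keep the signs of their drifts.

If a cluster fails its condition, the proof of Theorem 1 or 2 supplies a form satisfying Lemma 1(a). Otherwise those proofs supply a stabilizing family for each cluster $C$, with maximum $V_C$. The union of these families is stabilizing. Indeed, $V=\max_CV_C\ge\delta|n|$ for some $\delta>0$, and $Y\le(1-\delta)V_C$ implies $Y\le(1-\delta)V$.

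(b) Let $X$ have the product law in (P). For a cluster $C$, let $\nu_C$ be its number of transmitters and $\xi^C$ its increment in isolation. Both moves in the proof of Corollary 1 occur with $\nu_C=1$. Hence $X^C+\xi^C$ and $X^C$ have the same law given $\nu_C$.

Condition on all the $\nu_C$ and on the jammed set. The pairs $(X^C,\xi^C)$ remain independent, each with its law given $\nu_C$. Each cluster moves to $X^C$ if jammed and to $X^C+\xi^C$ otherwise. In both cases its conditional law is preserved, which proves (P). ∎

Part (b) includes, for example, a channel that resolves up to a fixed number of simultaneous packets, provided that each successful packet is the only one from its cluster.

### E. Storing the Packet in the Smaller Queue

We return to two relays on an arbitrary memoryless channel. A choice of relay arises only when both are silent, so $b_j,c_j,s_j$ and $\alpha_j$ are unchanged.

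In a slot where both are silent, let $a_j^\circ$ be the mean number of packets missed by $d$ and decoded by $R_j$ alone. Let $a_{12}^\circ$ be the mean number missed by $d$ and decoded by both. In this subsection, $h_j$ is defined by (6) with the rates that apply when $n_j>n_k$, namely $a_j=a_j^\circ$ and $a_k=a_k^\circ+a_{12}^\circ>0$. Put $\bar a=a_1^\circ+a_2^\circ+a_{12}^\circ$ and

$$\sigma=\bar a+x_1(b_2-s_1)+x_2(b_1-s_2)-x_1x_2(c_1+c_2).$$

**Theorem 5.** Let two relays use the Smaller Queue strategy, and label them so that $\alpha_2\le\alpha_1$.

(i) If $\alpha_1\le1$, the system is stable if and only if $h_1<0$, $h_2<0$ and $\sigma<0$.

(ii) If $\alpha_2\le1<\alpha_1$, it is stable when $h_2<0$ and $\min(h_1,\sigma)<0$. It is unstable when $h_2\ge0$ or $\min(h_1,\sigma)>0$.

(iii) If $\alpha_2>1$, it is unstable.

Case (i) always applies when $b_1\le s_2$ and $b_2\le s_1$. We do not decide case (ii) when $h_2<0$ and $\min(h_1,\sigma)=0$.

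*Proof.* We use two consequences of (4).

**(F1)** The drift of $Y_j$ is $h_j$ on $\{n_j>n_k\}$. Elsewhere, some shared packets move from $R_k$ to $R_j$. This adds a nonnegative multiple of $1-\alpha_j$ to the value in (7).

**(F2)** The drift of $Y_0=n_1+n_2$ is $\bar a>0$ at $0$ and $\sigma$ in the interior. On the axis $n_k=0<n_j$ it is

$$\bar a+x_j(b_k-s_j)=\sigma+x_k(s_k+c_kx_j)(1-\alpha_j).$$

*Instability.* If $\alpha_j\le1$ and $h_j\ge0$, then (F1) and the necessity argument of Theorem 1 show that $Y_j$ satisfies Lemma 1(a). If $\alpha_1\le1$ and $\sigma\ge0$, then $Y_0$ satisfies it by (F2).

In case (iii) we have $b_1>s_2$ and $b_2>s_1$. So $Y_0$ has positive drift on both axes. By (F2), $\sigma$ is larger still, and Lemma 1(a) applies again.

Now take case (ii) with $h_1,\sigma>0$. Choose $1<K<(1+\alpha_1)/2$ and the family $\{Y_1,KY_0\}$, whose minimum is at least $|n|$.

- The drift of $Y_1$ is positive on $\{n_1>n_2\}$. Elsewhere $Y_1\ge\frac{1+\alpha_1}{2K}\,KY_0$.
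- The drift of $KY_0$ is positive when $n_2>0$, by (F2). On $n_2=0$ we have $KY_0=KY_1$.

Lemma 1(c) applies.

*Stability when $\sigma<0$.* Assume the stability conditions of (i) or (ii). For each $j$ there is $\beta_j<1$ such that $Z_j=n_j+\beta_jn_k$ has negative drift on $\{n_j>n_k\}$. If $\alpha_j\le1$, take $\beta_j$ slightly below $\alpha_j$ and use $h_j<0$. If $\alpha_j>1$, take it slightly below $1$ and use (F2).

Choose $K>1$ with $K(1+\beta_j)<2$ for both $j$, and take the family $\{Y_0,KZ_1,KZ_2\}$. Its maximum $V$ is at least $|n|$.

- On $\{n_j\le n_k\}$ we have $KZ_j\le\frac{K(1+\beta_j)}2Y_0$.
- The drift of $Y_0$ is negative in the interior. On the axes $Y_0\le V/K$.

The family is therefore stabilizing.

*Stability when $\sigma\ge0$.* This is case (ii) with $h_1,h_2<0$. Since $\alpha_1>1$, (F1) shows that $Y_1$ has negative drift whenever $n_1>0$. At every interior state,

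$$\Delta_1+\alpha_1\Delta_2<0\le\Delta_1+\Delta_2,$$

so $\Delta_2<0<\Delta_1$. Put $\beta_2=\min(\alpha_2,0)$. Then $n_2+\beta_2n_1$ has negative drift in the interior. On the axis $n_1=0<n_2$ its drift is at most $h_2<0$, because $\Delta_1\ge0$ there. Lemma 2 applies with $\beta_1=\alpha_1$. ∎

### F. Three Relays on a General Channel

**Proposition 1.** There are two memoryless channels, I and II, for one user and three relays using the strategy All, with the same rates $A_j(T)$ and $S_j(T)$, such that:

- at $(q_{R_1},q_{R_2},q_{R_3})=(\frac12,\frac12,\frac12)$, channel I is stable and channel II is unstable;
- at $(\frac14,\frac14,\frac12)$, channel II is stable.

Thus the mean rates do not determine stability, and no condition of the form (1) describes channel II.

*Proof.* The user transmits with probability $5/8$. It never reaches $d$ and never disturbs a delivery.

- A transmission of $R_1$ or $R_2$ succeeds exactly when the other of these two is silent. A transmission of $R_3$ succeeds exactly when both are silent.
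- A silent $R_3$ always decodes the user.
- Relays $R_1$ and $R_2$ decode the user only when both are silent, each with probability $2/5$. On channel I they never decode together. On channel II they always do, as in the queue with two demands of [15].

The pair $(Q_1,Q_2)$ is itself a two-relay system, with $a_j=\frac14$, $s_j=1$ and $b_j=c_j=0$. Take $x_1=x_2=x>\frac14$, so that it is stable by Theorem 1. Start it in steady state, and let $g$ be the probability that $R_1$ and $R_2$ are both silent.

Let $q_{R_3}=\frac12$, and let $\zeta_t$ be the increment that $Q_3$ would have in slot $t$ if it were nonempty. The sequence $\zeta_t$ is stationary and ergodic, with mean $\frac12(\frac58-g)$, and

$$Q_3^t+\zeta_t\le Q_3^{t+1}\le\max(Q_3^t+\zeta_t,\,1).$$

If $g<\frac58$, then $Q_3^t\to\infty$ and the system is unstable. If $g>\frac58$, start from $Q_3^0=0$. Then $Q_3^t\le1+\max_{0\le t'\le t}\sum_{l=t'}^{t-1}\zeta_l$. As in Loynes' construction [16], this bound is stochastically at most the supremum of the backward partial sums plus one, which is almost surely finite. So $Q^t$ is tight and the system is stable.

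On channel I, the pair satisfies (P) with $\tau_j=\frac15$, by the argument of Corollary 1. Hence $g=\frac{16}{25}>\frac58$.

On channel II, let $\pi$ be the stationary law of the pair, and consider the probability law $\hat\pi=\pi G/g$. Let $p=\hat\pi(n_1>0,n_2>0)$. By (3), $z_1$ and $z_2$ have mean $\frac14$ under $\hat\pi$. Therefore $p\le1/(4x)$ and

$$\frac1g=\mathbb E_{\hat\pi}[(1+z_1)(1+z_2)]=\frac32+x^2p .$$

The probability flow into the interior is $g(1-p)/4$, and the flow out of it is at most $2xgp$. So $p\ge1/(1+8x)$.

For $x=1$ we obtain $1/g\ge\frac{29}{18}>\frac85$, and the system is unstable. For $x=\frac13$ we obtain $1/g\le\frac{19}{12}<\frac85$, and it is stable. ∎

## IV. Numerical Results

### A. Thresholds under MPR

Take two relays with $a=(0.3,0.2)$, $b=(0.1,0.1)$, $s=(0.8,0.6)$ and $c=(0.3,0.2)$. From (5),

$$\Phi_1(x)=0.20-0.47x-0.19x^2,\qquad \Phi_2(x)=0.19-0.47x-0.20x^2 .$$

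The thresholds are $q_{R_1,\min}\approx0.270$ and $q_{R_2,\min}\approx0.260$.

### B. The Benefit of a Second Relay on the Collision Channel

We use Random and the parameters of [1]: $q_i=p_{id}=0.25$, $p_{iR_j}=p_{R_jd}=0.9$ and $q_{R_j}=0.85$. Then $w_j=N(1-10^{-M})/(3.6M)$. One relay is stable exactly for $N\le22$, and two relays exactly for $N\le41$.

When both systems are stable, (9) gives the ratio of the throughput with two relays to that with one:

$$\frac{0.9925\,(1+0.25N)}{0.925\,(1+0.1375N)^2}.$$

This is about $0.99$, $0.89$ and $0.73$ for $N=2,4,8$, and it is below $1$ for every $N\ge2$. The second relay thus supports more users but lowers their throughput. This accounts for the absence of a gain in the unclustered simulations of [1].

## V. Conclusions

For static storing strategies, two half-duplex relays on any memoryless channel satisfying (A1)–(A2) can choose their transmission probabilities separately, each above an explicit threshold. The same holds for any number of colliding relays, and for mutually jamming clusters of the two kinds. On the collision channel with a single-copy static strategy, the stationary queues are independent, and the throughput and the relay delay have closed forms.

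Three questions remain open here: the boundary case in Theorem 5(ii), the exact throughput when (P) fails, and stability for three or more non-identical relays on a general channel. By Proposition 1, an answer to the last must use more than the mean rates.
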